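# Attentive upper semismoothness and an Osgood criterion for subdifferential determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lassonde's upper semismoothness of a function $g$ at $\bar x$ constrains the radial subderivative at all nearby points $x$, even those where $g(x)$ is far above $g(\bar x)$. We ask whether such points can be disregarded. They cannot: in every infinite-dimensional Banach space, the resulting attentive notion fails to give subdifferential determination. They can, however, be allowed an error $\omega(|g(x)-g(\bar x)|)$. Under growth conditions satisfied by all convex functions, we show that $\partial f\subset\partial g$ forces $f=g+\mathrm{const}$ throughout the corresponding class if and only if $\int_0^1ds/\omega(s)=\infty$. It follows that smooth, strongly quasiconvex integral functionals with coercive stress are determined by any subdifferential among all lower semicontinuous functions on $L^q$. These functionals need be neither upper semismooth nor primal lower regular.

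## 1. Introduction

Ivanov, Konstantinov and Zlateva, discussing how to identify an extended-real-valued function from its subdifferential, write [4, Section 1]:

> The problem of extending the subdifferential determination of primal lower regular functions to Banach spaces is surprisingly tough. One of the reasons being that the domain of a primal lower regular function could potentially be quite irregular [...]

There is a second difficulty, present even when the domain is a subspace on which the function is smooth. Consider an energy $g(v)=\int W(\nabla v)$ as a function on $L^2$. Every neighbourhood of a point contains rapidly oscillating maps of much higher energy, and the map $\partial g$ does not record the height at which a subgradient occurs.

Lassonde [6] calls a lower semicontinuous function $g$ *strictly upper semismooth* at $\bar x$ in the direction $u$ if its radial subderivative satisfies
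$$\inf_{\alpha\ge0}\ \limsup_{x\to\bar x}\ g^r(x;u+\alpha(\bar x-x))\le g^r(\bar x;u).\tag{1}$$
From this property, or its directional variant, assumed along segments, he derives the implication
$$\partial f\subset\partial g\ \Longrightarrow\ f=g+\mathrm{const}.\tag{2}$$
The limit in (1) includes the points of high energy. Most limits in nonsmooth analysis, that of the Clarke–Rockafellar subderivative among them, exclude such points. They are *attentive*, that is, taken as $(x,g(x))\to(\bar x,g(\bar x))$. Can (1) be made attentive? If not, how much control of the high points is needed?

In this paper, we answer the first question negatively. For the second, we allow in (1) an error $\omega(|g(x)-g(\bar x)|)$ and define a class $\mathcal U_\omega(X)$ that contains all proper lower semicontinuous convex functions. If $\omega$ satisfies Osgood's condition, then (2) holds for every $g$ in the class, every lower semicontinuous $f$ and every subdifferential (Theorem 8). If it does not, then (2) fails in every infinite-dimensional space for all the classical subdifferentials (Theorem 10). We also exhibit minima of two convex functions, all with the same domain, which have *equal* subdifferentials without differing by constants (Theorem 11).

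Determination of convex functions is due to Moreau [8] and Rockafellar [11]. Later results fall into three main families:

- locally or directionally Lipschitz functions [3, 15, 16];
- primal lower nice (or regular) functions [10, 2, 4];
- functions that behave well along segments [13, 14, 6, 7].

For the third family, the general theorem of [7] requires upper semismoothness almost everywhere on each segment. Theorem 8 applies to quasiconvex energies such as
$$\int(\det\nabla v)^2+\varepsilon(1+|\nabla v|^2)^2,$$
which for small $\varepsilon$ belongs to none of the three families (Proposition 7).

As in [6], the proof turns the subdifferential inclusion into an inequality between Dini derivatives. The new observation is that, once $f\ge g$, the gap $f(\bar x)-g(\bar x)$ bounds the height of the points that matter at $\bar x$. The gap therefore satisfies a differential inequality to which Osgood's argument [9] applies. To bound $f-g$ below in the first place, we compare $f$ with multiples $\theta g$, a device familiar from determination by slopes (see [4]).

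Section 2 contains the one-dimensional tools. In Section 3, we restrict the duality between subderivatives and subdifferentials to sublevel sets. Section 4 introduces $\mathcal U_\omega(X)$ and its main examples. The determination theorem is proved in Section 5 and the counterexamples are given in Section 6.

## 2. Comparison principles with Dini subderivatives

For a function $\psi$ of one variable, finite at $s$, we write
$$D\psi(s):=\liminf_{t\searrow0}\frac{\psi(s+t)-\psi(s)}t.$$
If $\theta\ge0$ and $D\gamma(s)$ is finite, then
$$D(\varphi-\theta\gamma)(s)\le D\varphi(s)-\theta D\gamma(s).\tag{3}$$

**Proposition 1** (Comparison principle). *Let $\psi:[0,S]\to\,]-\infty,+\infty]$ be lower semicontinuous and let $b:[0,S]\to\mathbb R$ be $C^1$, with $\psi(0)\le b(0)$. Assume that $D\psi(s)<b'(s)$ at every $s\in[0,S[$ where $\psi(s)\le b(s)$. Then $\psi\le b$ on $[0,S]$.*

*Proof.* Fix $s_1\in\,]0,S]$ and let $s_0$ minimize $\psi-b$ on $[0,s_1]$. Then $\psi(s_0)\le b(s_0)$. If $s_0<s_1$, minimality gives $D\psi(s_0)\ge b'(s_0)$, which is excluded. Hence $s_0=s_1$. ∎

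Taking $b(s)=\psi(0)+\varepsilon s$ shows that $\psi(S)\le\psi(0)$ whenever $\psi(0)$ is finite and $D\psi\le0$ at all points of $[0,S[$ where $\psi$ is finite.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ that vanishes exactly at $0$. It is subadditive and satisfies
$$\omega(\lambda s)\le\lambda\,\omega(s)\quad(\lambda\ge1),\qquad\omega(s)\le\omega(1)(1+s).\tag{4}$$
It is an *Osgood modulus* if $\int_0^1ds/\omega(s)=\infty$.

**Proposition 2** (Osgood estimate). *Let $\omega$ be an Osgood modulus and let $S,\varepsilon>0$. There is $\delta\in\,]0,\varepsilon[$ with the following property. If $\psi:[0,S]\to[0,+\infty]$ is lower semicontinuous, $\psi(0)\le\delta$, and $D\psi\le\omega(\psi)$ at all points of $[0,S[$ where $\psi$ is finite, then $\psi(S)\le\varepsilon$.*

*Proof.* Choose $\delta$ with $\int_\delta^\varepsilon dt/\omega(t)=2S$, and define $b$ by $\int_\delta^{b(s)}dt/\omega(t)=2s$. Then $b'=2\omega(b)>\omega(b)$ and $b(S)=\varepsilon$. Apply Proposition 1. ∎

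## 3. Subderivatives and subdifferentials below a level

Throughout, $X$ is a real Banach space, and functions $f:X\to\,]-\infty,+\infty]$ are proper and lower semicontinuous (lsc). We follow the notation of [5, 6]. For $\bar x\in\operatorname{dom}f$, the radial and Clarke–Rockafellar subderivatives are
$$f^r(\bar x;u):=\liminf_{t\searrow0}\frac{f(\bar x+tu)-f(\bar x)}t,$$
$$f^\uparrow(\bar x;u):=\sup_{\delta>0}\ \limsup_{\substack{t\searrow0\\(x,f(x))\to(\bar x,f(\bar x))}}\ \inf_{\|u'-u\|\le\delta}\frac{f(x+tu')-f(x)}t.$$
The subdifferential of convex analysis is denoted by $\partial_{MR}f$. The Clarke subdifferential is $\partial_Cf(\bar x):=\{x^*\in X^*:x^*\le f^\uparrow(\bar x;\cdot)\}$. Both are empty outside $\operatorname{dom}f$. By [12], they coincide when $f$ is convex, and for $\bar x\in\operatorname{dom}f$,
$$\partial_Cf(\bar x)=\emptyset\iff f^\uparrow(\bar x;0)=-\infty.\tag{5}$$

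A *subdifferential* is an operator $\partial$ with $\partial_{MR}f\subset\partial f\subset\partial_Cf$ that satisfies the Separation Principle of [6, Section 3]. Examples are the Clarke and Ioffe subdifferentials in any Banach space, the Fréchet and limiting ones in Asplund spaces, and the proximal one in Hilbert spaces. The Separation Principle is used only through the following result of Jules and Lassonde.

**Theorem 3** (Approximation by subgradients). *Let $f$ be lsc, $\bar x\in\operatorname{dom}f$ and $u\in X$. There are $x_n\to\bar x$ and $x_n^*\in\partial f(x_n)$ such that $f(x_n)\to f(\bar x)$,*
$$f^r(\bar x;u)\le\liminf_n\langle x_n^*,u\rangle\quad\text{and}\quad\limsup_n\langle x_n^*,x_n-\bar x\rangle\le0.$$

*Proof.* See [5, Theorem 2]. ∎

Such a sequence satisfies
$$f^r(\bar x;u)\le\liminf_n\,\langle x_n^*,u+\alpha(\bar x-x_n)\rangle\quad\text{for all }\alpha\ge0.\tag{6}$$
To estimate the right-hand side, we need half of the duality formula [5, Theorem 3], with information available only below a given level.

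**Proposition 4** (Duality below a level). *Let $g$ be lsc, $N\subset X$ open, $\kappa\in\,]-\infty,+\infty]$, $\lambda\in\mathbb R$, and $V(x):=u+\alpha(\bar x-x)$ with $\alpha\ge0$. Assume that $g^r(x;V(x))\le\lambda$ for all $x\in N$ with $g(x)<\kappa$. Then $\langle x^*,V(x)\rangle\le\lambda$ for all such $x$ and all $x^*\in\partial g(x)$.*

*Proof.* Put $\tau(s):=\int_0^se^{-\alpha t}dt$ and $z_s:=z+\tau(s)V(z)$. Then $z_{s+t}=z_s+\tau(t)V(z_s)$, and $\tau(t)/t\to1$ as $t\searrow0$. So $\psi(s):=g(z_s)$ satisfies
$$D\psi(s)=g^r(z_s;V(z_s))\quad\text{wherever }\psi\text{ is finite}.\tag{7}$$

Fix $x\in N$ with $g(x)<\kappa$, and fix $\lambda'>\lambda$. There is $S>0$ such that $z_s\in N$ and $g(z)+\lambda's<\kappa$ for all $s\in[0,S]$ and all $(z,g(z))$ close to $(x,g(x))$. Proposition 1 with $b(s)=g(z)+\lambda's$ gives
$$g(z+\tau(s)V(z))-g(z)\le\lambda's\qquad(0\le s\le S).$$
Since $V$ is continuous, it follows that $g^\uparrow(x;V(x))\le\lambda'$. Let $\lambda'\searrow\lambda$ and use $\partial g\subset\partial_Cg$. ∎

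## 4. Upper semismooth functions with a modulus

In [6], $g$ is called *upper semismooth* at $\bar x$ in the direction $u$ if (1) holds with the limit restricted to $x\to_u\bar x$. This means $x=\bar x+tu'$ with $t\searrow0$ and $u'\to u$. We relax (1) in a different way. In the limits below, $x$ ranges over $\operatorname{dom}g$.

**Definition 1.** Let $\bar x\in\operatorname{dom}g$ and $u\in X$. The function $g$ is *attentively upper semismooth* at $\bar x$ in the direction $u$ if (1) holds with the limit taken as $(x,g(x))\to(\bar x,g(\bar x))$. Given a modulus $\omega$, it is *$\omega$-upper semismooth* at $\bar x$ in the direction $u$ if
$$\inf_{\alpha\ge0}\ \limsup_{x\to\bar x}\Big[g^r(x;u+\alpha(\bar x-x))-\omega(|g(x)-g(\bar x)|)\Big]\le g^r(\bar x;u).\tag{8}$$

Clearly (1) implies (8), and (8) implies attentive upper semismoothness. The three notions coincide where $g$ is continuous relative to its domain.

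**Proposition 5** (Transfer of the radial subderivative). *Let $\bar x\in\operatorname{dom}f\cap\operatorname{dom}g$, and let $\partial f\subset\partial g$ near $\bar x$. Assume that $g$ is $\omega$-upper semismooth at $\bar x$ in the direction $u$, with $g^r(\bar x;u)$ finite. Let $(x_n,x_n^*)$ be given by Theorem 3 for $(f,\bar x,u)$, and define the excess*
$$\Delta:=\liminf_ng(x_n)-g(\bar x)\in[0,+\infty].$$
*If $\Delta$ is finite, then $f^r(\bar x;u)\le g^r(\bar x;u)+\omega(\Delta)$.*

*Proof.* Let $\lambda>g^r(\bar x;u)$ and $\Delta'>\Delta$. By (8) and lower semicontinuity, there are $\alpha\ge0$ and an open neighbourhood $N$ of $\bar x$ such that, for $x\in N\cap\operatorname{dom}g$,
$$g(x)>g(\bar x)-\Delta',\qquad g^r(x;u+\alpha(\bar x-x))\le\lambda+\omega(|g(x)-g(\bar x)|).$$
Below the level $\kappa:=g(\bar x)+\Delta'$, the last bound is at most $\lambda+\omega(\Delta')$. For infinitely many $n$ we have $x_n\in N$, $g(x_n)<\kappa$ and $x_n^*\in\partial g(x_n)$. Proposition 4 and (6) therefore give $f^r(\bar x;u)\le\lambda+\omega(\Delta')$. Let $\lambda\searrow g^r(\bar x;u)$ and $\Delta'\searrow\Delta$. ∎

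We shall use (8) along segments with a common endpoint.

**Definition 2.** A point $w\in\operatorname{dom}g$ is an *$\omega$-pole* of $g$ if the following conditions hold.

- **(P1)** The function $g$ is finite and continuous on $[x,w]$ for every $x\in\operatorname{dom}g$. Moreover, $\limsup_ng(w+t_n(x_n-w))\le g(w)$ whenever $t_n\searrow0$, $(x_n)$ is bounded and $\sup_ng(x_n)<\infty$.
- **(P2)** There are $a>0$ and $\kappa\in\mathbb R$ such that $g^r(x;w-x)\le-a\,g(x)$ whenever $\kappa<g(x)<\infty$.
- **(P3)** For every $x\in\operatorname{dom}\partial_Cg$ and $y\in[x,w]$, the value $g^r(y;w-y)$ is finite and $g$ is $\omega$-upper semismooth at $y$ in the direction $w-y$.

The class $\mathcal U_\omega(X)$ consists of the lsc functions $g$ with the following property: for every $x\in\operatorname{dom}g$ there are $\beta_n>0$ and $\beta_n\omega$-poles $w_n$ such that $(w_n,g(w_n))\to(x,g(x))$.

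We now describe the main example. Let $Q\subset\mathbb R^d$ be a bounded Lipschitz domain, $1<p<\infty$ and $1\le q\le p$. Let $X=L^q(Q;\mathbb R^m)$, and let $Y$ be $W^{1,p}(Q;\mathbb R^m)$ or $W^{1,p}_0(Q;\mathbb R^m)$. Define
$$g(x):=\int_QW(\nabla x(z))\,dz\quad\text{if }x\in Y,\qquad g(x):=+\infty\quad\text{otherwise}.\tag{9}$$
Write $\Lambda(\xi):=(1+|\xi|^2)^{1/2}$. We assume that $W\in C^3(\mathbb R^{m\times d})$ and that, for some $c,C>0$:

- **(W1)** $|D^kW|\le C\Lambda^{p-k}$ for $k=0,1,2,3$;
- **(W2)** $W-c\Lambda^p$ is quasiconvex in the sense of Morrey;
- **(W3)** $DW(\xi)\cdot\xi\ge c|\xi|^p-C$ for all $\xi$.

**Proposition 6** (Examples).

(a) *Every lsc convex function belongs to $\mathcal U_\omega(X)$ for every modulus $\omega$.*

(b) *Under* (W1)–(W3), *the functional* (9) *belongs to $\mathcal U_\omega(X)$ for $\omega(s)=s$.*

*Proof.* (a) Every $w\in\operatorname{dom}g$ is a pole. Condition (P1) follows from convexity and lower semicontinuity, and (P2) from $g^r(x;w-x)\le g(w)-g(x)$. The subderivatives in (P3) are finite because $g$ has a subgradient at $x$. Finally, as in [5, Proposition 4],
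$$g^r(x;u+\alpha(\bar x-x))\le\alpha\big(g(\bar x+u/\alpha)-g(x)\big)\qquad(\alpha>0).\tag{10}$$
Letting $x\to\bar x$ and then $\alpha\to\infty$ gives (1).

(b) We use the theorem of Acerbi and Fusco [1]. If a Carathéodory integrand $L(z,\xi)$ is quasiconvex in $\xi$, bounded below, and bounded above by a multiple of $\Lambda^p$, then $x\mapsto\int_QL(z,\nabla x)\,dz$ is sequentially weakly lsc on $W^{1,p}$.

Suppose that also $L\ge c'|\xi|^p-C'$ with $c'>0$. By Poincaré's inequality, a sequence in $Y$ that is bounded in $X$ and has bounded integrals is then bounded in $Y$. So the integral, extended by $+\infty$ outside $Y$, is lsc on $X$. Integrating (W3) along rays gives such a lower bound for $W$. Since $W$ is quasiconvex by (W2), $g$ is lsc.

By (W1), $g$ is continuous on $Y$, and $g^r(x;u)=\int_QDW(\nabla x)\cdot\nabla u$ for $x,u\in Y$. Lipschitz maps are dense in $Y$. It therefore suffices to show that each Lipschitz $w\in Y$ is a $\beta\omega$-pole for some $\beta$.

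The sequences $(x_n)$ in (P1) are bounded in $Y$, so (P1) follows from the continuity of $g$ on $Y$. By (W1), (W3) and Young's inequality,
$$g^r(x;w-x)\le-\tfrac c2\|\nabla x\|_p^p+C_w.$$
Since $g(x)\le C'(1+\|\nabla x\|_p^p)$, this gives (P2).

For (P3), consider the integrand
$$L(z,\xi):=\beta\,(W-c\Lambda^p)(\xi)+\Big[\beta c\,\Lambda^p(\xi)+DW(\xi)\cdot(\xi-\nabla w(z))\Big].$$
The Hessian of $\Lambda^p$ is at least $p\min(1,p-1)\Lambda^{p-2}$ times the identity. The Hessian of the last term is $2D^2W(\xi)+D^3W(\xi)[\xi-\nabla w(z)]$, whose norm is at most $C_w'\Lambda^{p-2}$. For large $\beta$, the bracket is thus convex in $\xi$, and $L$ has all the properties listed above. Hence
$$G(x):=\int_QL(z,\nabla x)\,dz=\beta g(x)-g^r(x;w-x)$$
is lsc on $Y$ for the norm of $X$. For $\bar x\in Y$ we obtain
$$\limsup_{x\to\bar x}\big[g^r(x;w-x)-\beta|g(x)-g(\bar x)|\big]\le\beta g(\bar x)-G(\bar x)=g^r(\bar x;w-\bar x).$$
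This is (8) with $u=w-\bar x$ and $\alpha=1$. ∎

Recall [4] that $g$ is *primal lower regular* at $\bar x$ if there is $c_0>0$ such that
$$g(y)\ge g(x)+\langle x^*,y-x\rangle-c_0(1+\|x^*\|)\|y-x\|^2\tag{11}$$
for all $x,y$ near $\bar x$ and all $x^*\in\partial_Cg(x)$. The next proof uses an area-preserving twist, a classical source of nonconvexity in elasticity.

**Proposition 7** (An energy outside the earlier classes). *Let $Q=\,]0,1[^2$, $X=L^2(Q;\mathbb R^2)$, $Y=W^{1,4}(Q;\mathbb R^2)$ and $W(\xi)=(\det\xi)^2+\varepsilon\Lambda(\xi)^4$ with $\varepsilon>0$. Then* (W1)–(W3) *hold with $p=4$. If $\varepsilon$ is small enough, then:*

(a) *for each $\lambda\in[5/4,7/4]$, $g$ is not upper semismooth at $\lambda\,\mathrm{id}$ in the direction $\mathrm{id}$;*

(b) *$g$ is not primal lower regular at $\mathrm{id}$.*

*Proof.* The integrand $W$ is a quartic polynomial, $\det^2$ is polyconvex, and $DW(\xi)\cdot\xi\ge4\varepsilon|\xi|^4$. This gives (W1)–(W3).

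Let $\Phi$ rotate each circle about the centre of $Q$ by an angle depending smoothly on the radius. Take the angle equal to $\pi$ near radius $0$ and to $0$ beyond radius $1/4$. Put $\zeta:=\Phi-\mathrm{id}$ and $J:=\det\nabla\zeta$. Since $\det\nabla\Phi=1$, we have $\operatorname{div}\zeta=-J$. Hence
$$\int_QJ=0,\qquad\det(\lambda I+t\nabla\zeta)=\lambda^2-t(\lambda-t)J.$$
Also $M:=\int_QJ^2>0$, because $J=4$ near the centre.

Extend $\zeta$ periodically and put $\zeta_k(z):=\zeta(kz)/k$. For every integer $k\ge1$,
$$g(\lambda\,\mathrm{id}+t\zeta_k)=E(\lambda,t):=\lambda^4+Mt^2(\lambda-t)^2+\varepsilon P(\lambda,t),$$
where $P$ is a polynomial independent of $k$ and $\varepsilon$. For small $\varepsilon$ and all $\lambda\in[5/4,7/4]$, it follows that
$$E_t(\lambda,1)<0,\qquad E_\lambda(\lambda,1)>E_\lambda(\lambda,0),\qquad2E(1,\tfrac12)>E(1,0)+E(1,1).\tag{12}$$

(a) Let $\bar x=\lambda\,\mathrm{id}$ and $x_k=(\lambda+k^{-1/2})\,\mathrm{id}+\zeta_k$, so that $x_k\to_{\mathrm{id}}\bar x$. For every $\alpha\ge0$,
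$$\lim_kg^r(x_k;\mathrm{id}+\alpha(\bar x-x_k))=E_\lambda(\lambda,1)-\alpha E_t(\lambda,1)\ge E_\lambda(\lambda,1).$$
By (12), the last number exceeds $E_\lambda(\lambda,0)=g^r(\bar x;\mathrm{id})$.

(b) Fix $K>0$ and put $m_k:=\mathrm{id}+\zeta_k/2$. By the direct method, $g+Kk^2\|\cdot-m_k\|^2$ attains its minimum $\mu_k$ at some $v_k$. Since $g\ge0$ and $\mu_k\le E(1,\frac12)$, we have $\|v_k-m_k\|=O(1/k)$. So $2Kk^2(m_k-v_k)$ is a proximal, hence Clarke, subgradient of $g$ at $v_k$, of norm $O(k)$.

Suppose (11) holds near $\mathrm{id}$. Apply it at $x=v_k$ with $y=\mathrm{id}$ and with $y=\mathrm{id}+\zeta_k$, and average. This gives
$$\tfrac12\big(E(1,0)+E(1,1)\big)\ge\mu_k-O(1/k).$$
For $v\in Y$ and $j\in\{0,\dots,k-1\}^2$, put $v^j(z):=k\,v((j+z)/k)-j$. A change of variables yields
$$g(v)+Kk^2\|v-m_k\|^2=k^{-2}\sum_j\big(g(v^j)+K\|v^j-m_1\|^2\big),$$
so $\mu_k\ge\mu_1$. Therefore $\frac12(E(1,0)+E(1,1))\ge\mu_1$. As $K\to\infty$, $\mu_1$ tends to $g(m_1)=E(1,\frac12)$, because $g$ is lsc and nonnegative. This contradicts (12). ∎

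*Remark.* The points in (a) fill an interval of the segment $[0,2\,\mathrm{id}]$, and $0\in\partial g(0)$. So $g$ satisfies neither the hypotheses of [6, Theorems 10 and 11] nor the almost-everywhere condition of [7]. In particular, by [7], it lies outside the classes of [13, 14]. Its domain has empty interior, so it is nowhere locally or directionally Lipschitz.

## 5. Subdifferential determination property

**Theorem 8** (Determination under Osgood's condition). *Let $\omega$ be an Osgood modulus, $g\in\mathcal U_\omega(X)$, and $\Omega\subset X$ an open convex set. Let $f$ be lsc with $\Omega\cap\operatorname{dom}f\ne\emptyset$. Then, for any subdifferential $\partial$,*
$$\partial f(x)\subset\partial g(x)\ \text{ for all }x\in\Omega\quad\Longrightarrow\quad f=g+\mathrm{const}\ \text{ on }\Omega.$$
*In particular, the inclusion forces $\Omega\cap\operatorname{dom}f=\Omega\cap\operatorname{dom}g$.*

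*Proof.* Let $U\subset\Omega$ be an open ball that meets $\operatorname{dom}f$ and on which $f$ is bounded below. By Theorem 3, the set $A:=U\cap\operatorname{dom}\partial f$ is nonempty. By assumption, it is contained in $\operatorname{dom}\partial_Cg$. Theorem 3 and the lower semicontinuity of $g$ also give the following extension rule.

**(E)** If $O\subset U$ is open and an inequality $f\ge\theta g+C$, with $\theta>0$, holds on $A\cap O$, then it holds on $O$.

Since $U$ meets $\operatorname{dom}g$, it contains a pole $w$. Its modulus is a multiple of $\omega$, hence is Osgood, and we denote it again by $\omega$. Take $a$ and $\kappa$ from (P2), increasing $\kappa$ so that $\kappa>\max(1,g(w))$.

For $x\in A$ and $s\ge0$, put
$$x_s:=w+e^{-s}(x-w)\in U,\qquad\varphi(s):=f(x_s),\qquad\gamma(s):=g(x_s).$$
Then $\varphi$ is lsc, while $\gamma$ is finite, continuous and tends to $g(w)$. By (7) and (P3), $D\gamma(s)=g^r(x_s;w-x_s)$ is finite.

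When $\varphi(s)$ is finite, let $(y_n,y_n^*)$ be a sequence given by Theorem 3 for $(f,x_s,w-x_s)$, and let $\Delta$ be its excess. By (7) and Proposition 5,
$$D\varphi(s)\le D\gamma(s)+\omega(\Delta)\qquad\text{if }\Delta<\infty.\tag{13}$$

Let $O$ be the open set $U\cap\{g>\kappa\}$. For $x\in A\cap O$, let $S$ be the first time at which $\gamma=\kappa$. Let $m$ be any real number such that $f\ge m$ on $U\cap\{g=\kappa\}$; for instance, $m=\inf_Uf$ will do. Then $\varphi(S)\ge m$. Define
$$\Theta:=\{\theta\in\,]0,1]:\ f\ge m+\theta(g-\kappa)\text{ on }O\}.$$

*First step. The set $\Theta$ is nonempty.* Let $x\in A\cap O$, and let $s<S$ with $\varphi(s)$ finite. Take any $\rho$ with $\kappa<\rho<\gamma(s)+\Delta$. The open set $\{g>\rho\}$ contains $y_n$ for large $n$. By (P2), $g^r(z;w-z)\le-a\rho$ at each of its points $z\in\operatorname{dom}g$. Proposition 4, with level $+\infty$, gives $\langle y_n^*,w-y_n\rangle\le-a\rho$ for large $n$. Using (6) with $\alpha=1$ and letting $\rho$ increase, we obtain
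$$D\varphi(s)\le-a(\gamma(s)+\Delta).\tag{14}$$

Put $\beta:=\omega(1)$ and $\theta:=a/(a+\beta)$. If $\Delta$ is finite, then (13), (4) and $\gamma(s)>1$ give
$$D\varphi(s)\le D\gamma(s)+\beta(\gamma(s)+\Delta).$$
Adding $\theta$ times this inequality to $1-\theta$ times (14), we get $D\varphi(s)\le\theta D\gamma(s)$. The same holds if $\Delta=+\infty$, for then $D\varphi(s)=-\infty$ by (14).

By (3) and the observation following Proposition 1,
$$f(x)-\theta g(x)\ge\varphi(S)-\theta\gamma(S)\ge m-\theta\kappa.$$
Rule (E) now shows that $\theta\in\Theta$.

*Second step. We have $1\in\Theta$.* The number $\theta:=\sup\Theta$ belongs to $\Theta$. Suppose that $\theta<1$, and choose $\eta\in\,]0,1-\theta[$ so small that
$$\omega(\eta/\theta)<a(1-\theta-\eta).$$
For $x\in A\cap O$, put $\psi:=\varphi-m-(\theta+\eta)(\gamma-\kappa)$. We claim that $\psi(0)\ge0$.

Assume that $\psi(0)<0$, and consider any $s<S$ with $\psi(s)\le\psi(0)$. The points $y_n$ eventually lie in $O$, and $f(y_n)\to\varphi(s)$. Since $\theta\in\Theta$ and $\psi(s)<0$,
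$$\theta(\gamma(s)+\Delta-\kappa)\le\varphi(s)-m\le(\theta+\eta)(\gamma(s)-\kappa).$$
Thus $\Delta\le(\eta/\theta)\gamma(s)$. By (3), (13), (P2) and (4),
$$D\psi(s)\le(1-\theta-\eta)D\gamma(s)+\omega(\Delta)\le\gamma(s)\big[\omega(\eta/\theta)-a(1-\theta-\eta)\big]<0.$$
Proposition 1 with $b\equiv\psi(0)$ gives $\psi(S)<0$. But $\psi(S)=\varphi(S)-m\ge0$, so the claim is proved. By (E), $\theta+\eta\in\Theta$, which contradicts the choice of $\theta$. Hence $1\in\Theta$.

Now put
$$c:=\inf\{f(x)-g(x):\ x\in U,\ g(x)\le\kappa\}>-\infty.$$
For each real $c'\le c$, the choice $m=c'+\kappa$ is admissible. So $f\ge g+c'$ on $O$, and hence on $U$. Since $U$ meets $\operatorname{dom}f$, the number $c$ is finite, and
$$f\ge g+c\ \text{ on }U,\qquad c=\inf_{U\cap\operatorname{dom}g}(f-g).\tag{15}$$
In particular, $c$ does not depend on the pole $w\in U$.

*Third step. We have $f(w)\le g(w)+c$.* For $x\in A$, the function $h:=\varphi-\gamma-c$ is lsc and nonnegative. Where $h(s)$ is finite, (15) applied at the points $y_n$ gives $\Delta\le h(s)$. By (3) and (13),
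$$Dh(s)\le\omega(h(s)).$$

For $j\ge1$, let $\delta_j<1$ be given by Proposition 2 for the interval $[0,j]$ and $\varepsilon=1/j$. By the definition of $c$, there is $z\in U$ with $g(z)\le\kappa$ and $f(z)-g(z)-c<\delta_j$. Theorem 3 and the lower semicontinuity of $g$ then provide $x^j\in A$ with
$$f(x^j)-g(x^j)-c<\delta_j,\qquad f(x^j)<\kappa+c+1.$$
By (15), $g(x^j)<\kappa+1$. By Proposition 2, the point $w^j:=w+e^{-j}(x^j-w)$ satisfies
$$f(w^j)\le g(w^j)+c+1/j.$$
Since $U$ is bounded, $w^j\to w$. The lower semicontinuity of $f$ and (P1) yield $f(w)\le g(w)+c$.

*Fourth step. Conclusion.* Every $z\in U\cap\operatorname{dom}g$ is a limit of poles $w_n\in U$ with $g(w_n)\to g(z)$. Hence $f(z)\le g(z)+c$. Together with (15), this gives $f=g+c$ on $U$.

Every point of $\Omega$ lies in an open ball of $\Omega$ on which $f$ is bounded below. On such a ball, either $f\equiv+\infty$ or $f=g+\mathrm{const}$. So $\Omega\cap\operatorname{dom}f\subset\operatorname{dom}g$, and the function
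$$f-g:\ \Omega\cap\operatorname{dom}g\to\,]-\infty,+\infty]$$
is locally constant. By (P1), the set $\Omega\cap\operatorname{dom}g$ is star-shaped about $w$, hence connected. Thus $f-g$ is constant on it, and the constant is finite. ∎

Theorem 8 and Proposition 6 (b) immediately give the following.

**Corollary 9** (Determination of quasiconvex energies). *Let $g$ be the functional* (9), *under* (W1)–(W3), *and let $\partial$ be any subdifferential on $L^q(Q;\mathbb R^m)$. Every proper lsc function $f$ with $\partial f\subset\partial g$ equals $g$ up to an additive constant.*

*Remark.* (a) In Corollary 9, $f$ is not assumed to be an integral functional, to have the same domain as $g$, or to be continuous along segments.

(b) By Proposition 6 (a), Theorem 8 contains the Moreau–Rockafellar theorem. It complements the results of [6, 7] rather than containing them, since under (1) those need neither (P2) nor the second part of (P1).

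## 6. Necessity of Osgood's condition

In this section, $X$ is infinite-dimensional and $\partial$ obeys Fermat's rule:

**(F)** $x^*\in\partial f(x)$ whenever $f-x^*$ has a finite local minimum at $x$.

All the subdifferentials named in Section 3 do so.

Let $H=\ell_2$, with norm $|\cdot|$ and scalar product $(\cdot\,|\,\cdot)$. Choose a normalized basic sequence $(e_n)$ in $X$. The operator $y\mapsto\sum_n2^{-n}y_ne_n$ is compact and injective, and we use it to regard $H$ as a subspace of $X$. We need two facts.

- Closed balls of $H$ are compact in $X$. On them, convergence in $X$ coincides with weak convergence in $H$.
- Every infinite-dimensional closed subspace $H_0\subset H$ carries a continuous linear form that is not the restriction of an element of $X^*$. Indeed, the restriction map $X^*\to H_0^*$ is compact, hence not onto.

We call such a form *rough*. Adding a rough form is a familiar way of destroying subgradients in convex analysis.

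**Theorem 10** (Failure without Osgood's condition). *Let $\omega$ be a modulus with $\int_0^1ds/\omega(s)<\infty$. There are a lsc convex function $f$ and a function $g\in\mathcal U_\omega(X)$, with the same compact convex domain $B$, such that $\partial f\subset\partial g$ but $f-g$ is not constant on $B$. Moreover, for all $\bar x,w\in B$, the function $g$ is $\omega$-upper semismooth at $\bar x$ in the direction $w-\bar x$, with finite radial subderivative.*

*Proof.* Set $\rho(t)=0$ for $t\le0$, and define $\rho(t)$ for $t>0$ by
$$\int_0^{\rho(t)}\frac{ds}{\omega(s)}=t.$$
By (4), $\rho$ is defined on all of $\mathbb R$. It is nondecreasing and $C^1$, with $\rho'=\omega\circ\rho$.

Let $\ell$ be a rough form on $H$ and let $B:=\{x\in H:|x|\le1/2\}$. On $B$, put
$$R(x):=\rho\big(\tfrac18-|x|^2\big),\qquad f:=\ell,\qquad g:=\ell-R,$$
and let $f=g=+\infty$ outside $B$. Both functions are lsc on $X$. Their difference $R$ is positive at $0$ and vanishes where $|x|=1/2$.

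Let $x^*\in\partial f(x)=\partial_{MR}f(x)$. If $|x|<1/2$, then $x^*$ agrees with $\ell$ on $H$, which is impossible. So $|x|=1/2$. The functions $f$ and $g$ agree outside the compact set $\{y\in H:|y|^2\le1/8\}$, hence on a neighbourhood of $x$ in $X$. By (F), $x^*\in\partial g(x)$.

It remains to show that each $w\in B$ is an $\omega$-pole, with (8) valid throughout $B$. Conditions (P1) and (P2) hold because $g$ is bounded and $|\cdot|$-Lipschitz on $B$. For $x\in B$,
$$g^r(x;w-x)=\ell(w-x)+2\,\omega(R(x))\,(x\,|\,w-x).$$

Let $x_n\in B$ converge in $X$ to $\bar x$. Passing to a subsequence, we may assume that $|x_n|^2\to\sigma\ge|\bar x|^2$. Then $R(x_n)\to R'\le R(\bar x)$, and $g(x_n)-g(\bar x)\to R(\bar x)-R'$. Using $2|\bar x|\,|w-\bar x|\le1$ and the subadditivity of $\omega$, we get
$$\begin{aligned}\lim_ng^r(x_n;w-x_n)&=\ell(w-\bar x)+2\,\omega(R')\big((\bar x\,|\,w)-\sigma\big)\\&\le\ell(w-\bar x)+2\,\omega(R')\,(\bar x\,|\,w-\bar x)\\&\le g^r(\bar x;w-\bar x)+\omega(R(\bar x))-\omega(R')\\&\le g^r(\bar x;w-\bar x)+\omega\big(R(\bar x)-R'\big).\end{aligned}$$
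This proves (8) with $u=w-\bar x$ and $\alpha=1$. ∎

Thus [6, Theorem 11] becomes false when its limits are made attentive. The attentive version of [6, Theorem 10], which allows countably many exceptional points on each segment, fails even when the two subdifferentials are equal.

**Theorem 11** (Distinct functions with the same subdifferential). *There are lsc functions $f_c$, $|c|<2$, each the minimum of two lsc convex functions with domain $H$, such that:*

(a) *on every segment $[x,x+u]\subset H$, $f_c$ is continuous, piecewise quadratic, and attentively upper semismooth in the direction $u$ at all but finitely many points;*

(b) *$\partial f_c$ does not depend on $c$;*

(c) *$f_c-f_{c'}$ is not constant on $H$ when $c\ne c'$.*

*Proof.* Write $H=H_1\oplus H_2$ orthogonally, with both summands infinite-dimensional. Choose $\ell\in H^*$ that is rough on each of them. For $x=(x_1,x_2)\in H$, put
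$$g_1(x):=\ell(x)+\max(|x_1|^2,\ |x_2|^2+2),\qquad g_2(x):=\ell(x)+\max(|x_1|^2+2,\ |x_2|^2),$$
and extend both functions by $+\infty$. They are convex and their sublevel sets are compact in $X$, so they are lsc. Let
$$k_1:=g_1,\qquad k_2:=g_2+c,\qquad f_c:=\min(k_1,k_2).$$

Let $I(x):=\{i:k_i(x)=f_c(x)\}$. By lower semicontinuity, $I(y)\subset I(x)$ whenever $(y,f_c(y))$ is close enough to $(x,f_c(x))$. For $i\in I(y)$, the difference quotients of $f_c$ at $y$ are at most those of $k_i$. Hence
$$f_c^\uparrow(x;\cdot)\le\max_{i\in I(x)}k_i^\uparrow(x;\cdot).\tag{16}$$

(a) The same observation, combined with (10) and $\alpha\to\infty$, bounds the attentive version of the left side of (1) at $x$ by $\max_{i\in I(x)}k_i^r(x;u)$. On the other hand, $f_c^r(x;u)=\min_{i\in I(x)}k_i^r(x;u)$. Along a segment, $k_1$ and $k_2$ are continuous and piecewise quadratic. The maximum and the minimum can differ only at zeros of $k_1-k_2$ where its right derivative is nonzero, and there are finitely many of these.

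(b) If $|x_1|^2>|x_2|^2+2$, then $k_1(x+v)=k_1(x)+\ell(v)$ for all $v\in H_2$ with $|v|$ small. Since $\ell$ is rough on $H_2$, we get $\partial k_1(x)=\emptyset$. If the opposite strict inequality holds, the same argument applies with $H_1$. So on $\operatorname{dom}\partial k_1$ we have $|x_1|^2=|x_2|^2+2$. There $g_2=g_1+2$, and hence $k_1<k_2$. Symmetrically, $k_2<k_1$ on $\operatorname{dom}\partial k_2$.

If $x^*\in\partial k_i(x)$, this strict inequality and the lower semicontinuity of the other function show that $f_c-x^*$ has a local minimum at $x$. By (F), $x^*\in\partial f_c(x)$.

Conversely, if $I(x)=\{i\}$, then (16) gives $\partial_Cf_c(x)\subset\partial k_i(x)$. If $I(x)=\{1,2\}$, both sets $\partial k_i(x)$ are empty, so $\partial_Cf_c(x)=\emptyset$ by (5) and (16). Therefore
$$\partial f_c=\partial_{MR}g_1\cup\partial_{MR}g_2,$$
which does not depend on $c$.

(c) We have $f_c=g_1$ on $\operatorname{dom}\partial g_1$ and $f_c=g_2+c$ on $\operatorname{dom}\partial g_2$. Both sets are nonempty by Theorem 3. ∎

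*Remark.* (a) Theorems 8 and 10 together give the announced criterion. In an infinite-dimensional space, and for any subdifferential obeying (F), implication (2) holds for all $g\in\mathcal U_\omega(X)$ if and only if $\int_0^1ds/\omega(s)=\infty$. For example, an error behaving like $s\log(1/s)$ near $0$ is admissible, whereas $s\log^2(1/s)$ is not.

(b) The criterion concerns the inclusion (2), the form in which the theorems of [6] are stated. We do not know whether Osgood's condition remains necessary within $\mathcal U_\omega(X)$ when $\partial f=\partial g$ is assumed.
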